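# Fixed Semidefinite Formulations for Bivariate Sextic Proxies Need Polynomially Many Blocks of Any Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract— This paper studies the last stage of proxy-based distributed nonconvex optimization, in which agents minimize a polynomial they have agreed on. In one variable, a fixed semidefinite program with two blocks does this exactly. We ask whether a compact multivariate counterpart exists once an error ε is tolerated. We consider all formulations in which the coefficients of the polynomial enter affinely, the other data do not depend on it, and the blocks have order at most an arbitrary constant b. We prove that i) for bivariate sextics and trivariate quartics, such a formulation needs at least $\epsilon^{-c}$ blocks for small ε, where $c=c(b)>0$, and ii) among even degrees, the only cases that escape this bound are Hilbert's cases, where nonnegative polynomials are sums of squares. The proof extracts analytic structure from a single block without any regularity assumption. The exponent c is not effective, and blocks whose order grows with 1/ε are not covered.**

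## I. Introduction

In distributed optimization, the agents of a network minimize the average of their objectives while communicating only with their neighbors. Convex problems are well understood, even over time-varying directed graphs [1]. For nonconvex problems, iterative methods such as [2] guarantee stationarity rather than global optimality.

He, He, Chen and Guan [3], [4] obtained global optimality for univariate objectives by a different route. In their algorithm E-CPCA [4], agents replace their objectives with Chebyshev proxies, average the coefficients by consensus, and insert the result into a semidefinite program (SDP). For a given degree, this SDP is exact, has two blocks, and depends on the proxy only through its right-hand side. They name multivariate objectives as a direction for future work. Interpolation and consensus extend directly to any fixed number of variables, so the question is what happens to the SDP.

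Known lower bounds for general formulations fall into two groups. The first concerns exact formulations. Scheiderer [5] proved that nonnegative polynomials have no semidefinite representation outside the cases found by Hilbert [6]. Fawzi [7] and Averkov [8] bounded from below the order of the blocks in exact representations. The second group allows errors but lets the dimension grow [9]–[12]. There are also degree bounds for particular sum-of-squares hierarchies; see [13] and the references therein.

These results leave a practical issue open. A proxy is already an approximation, and a set with no exact formulation can have very small approximate ones. A disc has no linear programming (LP) formulation, yet $\mathcal O(\log(1/\epsilon))$ inequalities approximate it within ε [14]. Similarly, LPs of size polylogarithmic in $1/\epsilon$ minimize univariate polynomials of fixed degree on an interval [15]. One might therefore hope that polylogarithmically many blocks, of some large constant order, suffice for bivariate sextics.

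We show that they do not. This paper makes the following contributions.

1) For every constant block order $b$, a fixed formulation that minimizes bivariate sextics or trivariate quartics within ε needs at least $\epsilon^{-c(b)}$ blocks for small ε. No assumption is made on its coefficients, basis, symmetry or conditioning.
2) This gives a dichotomy for all dimensions and even degrees. In Hilbert's cases, one block computes the unconstrained infimum exactly. In all other cases, the number of blocks of any fixed order lies between two powers of $1/\epsilon$.
3) We develop a substitute for the generic smoothness of semialgebraic maps used in [5]. That property gives no uniform bound here, since the other blocks can force one block to behave very irregularly. We instead rescale a single block by analytic matrices in a nearly optimal way, and then apply the smoothing property of the Radon transform to a limit.

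*Notations.* $\mathbb S^b$ and $\mathbb S^b_+$ are the symmetric and positive semidefinite $b\times b$ matrices. For matrices, $\|\cdot\|$ is the operator norm and $\Pi_\Gamma$ is the orthogonal projection onto $\ker\Gamma$. Lebesgue measure is $|\cdot|$. The space of real polynomials in $d$ variables of total degree at most $m$ is $\mathcal P_{d,m}$, and $\|p\|$ is the largest absolute Chebyshev coefficient of $p$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Suppose that $N$ agents wish to solve

$$\min_{x\in X}\ p(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad X=[-1,1]^d. \tag{1}$$

We take the most favorable case, $f_i\in\mathcal P_{d,m}$. The local proxies are then exact, and consensus delivers the coefficients of $p$ at a geometric rate. It remains to minimize $p$.

**Definition 1.** *An $(M,b)$-formulation is an affine subspace $\mathcal L\subseteq\mathcal P_{d,m}\times\mathbb R\times(\mathbb S^b)^M$. Its value at $p$ is*

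$$\operatorname{val}(p)=\sup\{\eta:\ (p,\eta,Q_1,\dots,Q_M)\in\mathcal L,\ Q_1,\dots,Q_M\in\mathbb S^b_+\}. \tag{2}$$

*It is ε-accurate if*

$$\inf_{\mathbb R^d}p-\epsilon\ \le\ \operatorname{val}(p)\ \le\ \min_X p+\epsilon\qquad\text{whenever }\|p\|\le1. \tag{3}$$

*The least $M$ for which such a formulation exists is $M_b(\epsilon)$.*

Condition (3) is deliberately weak. It holds if the formulation approximates either the minimum over $X$ or the unconstrained infimum. The subspace $\mathcal L$ may depend on ε in any way. Free auxiliary variables can be projected out and smaller blocks can be padded with zeros, so both are allowed. The SDP of [4] has the form (2) with $d=1$ and $M=2$.

### B. Preliminaries

• *Sums of squares:* For even $m$, every nonnegative member of $\mathcal P_{d,m}$ is a sum of squares if $d=1$, $m=2$, or $(d,m)=(2,4)$ [6]. These are *Hilbert's cases*. All other pairs with even $m\ge2$ satisfy

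$$d\ge2,\ m\ge6\qquad\text{or}\qquad d\ge3,\ m\ge4. \tag{4}$$

• *Charts and tiles:* A parameter $\omega=(t,y,a)\in\mathbb R^3$ consists of a point and a slope. The formulas

$$\omega\cdot(T,Y)=(t+T,\ y+aT+Y),\qquad \omega\cdot\omega'=(t+t',\ y+at'+y',\ a+a')$$

define an action on the plane and the corresponding Heisenberg group law. Both are compatible with the dilations $\delta_s(t,y,a)=(st,s^2y,sa)$ and $\delta_s(T,Y)=(sT,s^2Y)$. Put

$$\gamma_0(T)=(T,0),\qquad\gamma_1(T)=(T,T^2).$$

Then $\omega\cdot\gamma_0$ is a line, and $\omega\cdot\gamma_1$ is a parabola tangent to it at $(t,y)$.

We use a self-similar tiling of the kind introduced in [16]. For each of the 16 digits $e\in\{0,1\}\times\{0,1,2,3\}\times\{0,1\}$, let $\psi_e(z)=\delta_{1/2}(e\cdot z)$, where $z$ is a parameter or a point of the plane. A *chart of level $g$* is a composition $\psi$ of $g$ such maps. It is affine, its linear part has norm $\mathcal O(2^{-g})$, and

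$$\psi(\omega\cdot\gamma_j(T))=\psi(\omega)\cdot\gamma_j(2^{-g}T),\qquad j=0,1. \tag{5}$$

For digits $e_k=(t_k,y_k,a_k)$, the points $\psi_{e_1}\cdots\psi_{e_g}(0)$ converge to

$$\Big(\sum_k t_k2^{-k},\ \ \sum_k y_k4^{-k}+\sum_{k<l}a_kt_l2^{-k-l},\ \ \sum_k a_k2^{-k}\Big).$$

Let $\Omega$ be the compact set of these limits. For almost every $(t,a)\in[0,1]^2$, its fiber is a unit interval with left endpoint in $[0,1/3]$. Hence $|\Omega|=1$ and

$$\Omega_0:=X_0\times(0,1)\ \subset\ \Omega\ \subset\ [0,1]\times[0,\tfrac43]\times[0,1],\qquad X_0:=(0,1)\times(\tfrac13,1).$$

The $16^g$ *tiles* $\psi\Omega$ of level $g$ cover $\Omega$ and have measure $16^{-g}$ each. They therefore partition $\Omega$ up to null sets.

• *Sobolev spaces:* Let $W^\rho$ be the $L^2$-based Sobolev space of order $\rho$. We use two standard facts.

(S1) On a bounded open box, $\mathbb A_n:=W^{n/2}\cap L^\infty$ is a Banach algebra for every integer $n\ge0$. For each $k$, it embeds in $C^k$ when $n$ is large [17].

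(S2) Consider signed measures on a fixed compact subset of $\mathbb R^q$ whose total variation on balls of radius $r$ is uniformly $\mathcal O(r^{q-1/8})$. Their Riesz energies of order $q-1/4$ are bounded, so they are bounded in $W^{-1/8}$ [18]. By Rellich's theorem, they form a precompact subset of $W^{-1/4}$.

The next lemma is the classical smoothing estimate for the Radon transform [19], in the form we need.

**Lemma 1.** *Let $j\in\{0,1\}$, $\chi\in C_c^\infty(\mathbb R^3\times\mathbb R)$ and*

$$R_\chi f(\omega)=\int\chi(\omega,T)\,f(\omega\cdot\gamma_j(T))\,dT.$$

*Then $R_\chi$ maps $W^\rho(\mathbb R^2)$ to $W^{\rho+1/2}(\mathbb R^3)$ for $\rho\ge-1/2$. Its adjoint maps $W^\rho$ to $W^\rho$ for $\rho\ge0$, and both are bounded on $L^\infty$. For $\chi$ supported in a fixed compact set, each of these norms is at most a constant times some $C^k$ norm of $\chi$.*

*Proof.* Put $u=t+T$, $\alpha=a-2jt$ and $\beta=y-at+jt^2$. Then $\omega\cdot\gamma_j(T)=(u,\,ju^2+\alpha u+\beta)$. After polynomial changes of coordinates on both sides, the operator becomes $\int\chi\,f(u,\alpha u+\beta)\,du$. Its adjoint sends $h$ to $\iint\chi\,h(t,\alpha,v-\alpha u)\,dt\,d\alpha$. The $L^\infty$ bounds are immediate. The Sobolev bound for the adjoint follows by differentiation under the integral and interpolation.

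For the remaining bound, expand $\chi$ in a Fourier series and multiply by fixed cutoffs. It then suffices to treat $Rf(\alpha,\beta)=\int f(u,\alpha u+\beta)\,du$, for bounded $\alpha$ and for $f$ supported in a fixed compact set. The Fourier transform of $Rf$ in $\beta$ is $\hat f(-\alpha\xi,\xi)$, and $\partial_\alpha Rf=\partial_\beta R(uf)$.

For $|\xi|\ge1$, the substitution $\xi'=-\alpha\xi$ in Plancherel's formula gains a factor $|\xi|^{-1}$. For $|\xi|\le1$, compact support gives $|\hat f|=\mathcal O(\|f\|_{W^{-1/2}})$. This proves the bound when $\rho+1/2$ is an integer, and interpolation gives the rest. □

## III. Reduction to a Single Block

This section constructs a three-parameter family of objectives. It then shows that an accurate formulation must divide the family among its blocks.

### A. Construction of Hard Objectives

Fix $0<\tau<1$. For $\omega=(t,y,a)$, define the affine functions

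$$T=x_1-t,\qquad Y=x_2-y-a(x_1-t),\qquad Z=x_3-2tx_1+t^2.$$

For $d\ge3$, let $p_\omega$ be the quartic

$$p_\omega=4(Z-T^2)^2+4Y^2(Y-Z)^2+\tau^{12}Y+\tau^{16}.$$

For $d=2$, let $p_\omega$ be its restriction to the surface $x_3=x_1^2$, on which $Z=T^2$. This is the sextic

$$p_\omega=4Y^2(Y-T^2)^2+\tau^{12}Y+\tau^{16}.$$

When $d\ge3$, we identify a point of the plane with $(x_1,x_2,x_1^2,0,\dots,0)$.

**Lemma 2.** *The polynomial $p_\omega$ is nonnegative on $\mathbb R^d$, and*

$$p_\omega(\omega\cdot\gamma_0(T))=\tau^{16},\qquad p_\omega(\omega\cdot\gamma_1(T))=\tau^{12}T^2+\tau^{16}. \tag{6}$$

*Proof.* Substitution gives (6). It suffices to check nonnegativity for the quartic, and it is clear when $Y\ge-\tau^4$. Let $Y<-\tau^4$. If $Z\ge Y/2$, the second term is at least $Y^4$. Otherwise the first term is at least $Y^2$. Both $Y^4$ and $Y^2$ exceed $\tau^{12}|Y|$. □

The construction perturbs a familiar obstruction to sums of squares on singular curves [20]. A smooth function that vanishes on a line vanishes to second order on a tangent parabola. Its square thus grows at most like $T^4$ there, whereas (6) calls for $T^2$.

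### B. Factorization of a Formulation

**Definition 2.** *A Borel set $\mathcal G\subseteq\Omega$ is $(b,\tau)$-served if there are Borel maps $P:\mathbb R^2\to\mathbb S^b_+$ and $Q:\Omega\to\mathbb S^b_+$, with traces at most one, such that $F(x,\omega)=\operatorname{Tr}(P(x)Q(\omega))$ satisfies*

$$F(\omega\cdot\gamma_j(T),\omega)\le\tau^{16-4j},\qquad F(\omega\cdot\gamma_1(\tau),\omega)\ge\tau^{15} \tag{7}$$

*for all $\omega\in\mathcal G$, $j\in\{0,1\}$ and $|T|\le1$.*

The next lemma uses the standard factorization and rescaling arguments for lifts [21], [22].

**Lemma 3.** *Assume (4). There are positive constants $\kappa,\kappa_1,n_0$, depending only on $b,d,m$, with the following property. If a $\kappa\tau^{16}$-accurate $(M,b)$-formulation exists and $M+n_0\le\kappa_1/\tau$, then $\Omega$ is a union of $M+n_0$ sets that are $(b,\tau)$-served.*

*Proof.* Choose $\kappa$ so that $q_\omega(x)=\kappa p_\omega(4x)$ has norm at most one for all $\omega\in[0,2]^3$ and $\tau<1$. Put $\epsilon=\kappa\tau^{16}$. Add the constraint $\|p\|\le1$ to the formulation, using $2\dim\mathcal P_{d,m}$ scalar blocks. Let $\mathcal F$ be the resulting set of feasible triples $(p,\eta,Q)$.

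Restrict every block to its range at a point of $\mathcal F$ of maximal total rank. By convexity this does not change $\mathcal F$, and it makes the system strictly feasible.

For $x\in[-2,2]\times[-4,4]$, the affine function $p(x/4)+\epsilon-\eta$ is nonnegative on $\mathcal F$ by (3). SDP duality gives $P_0(x)\ge0$ and $P_k(x)\succeq0$ with

$$p(x/4)+\epsilon-\eta=P_0(x)+\sum_{k\ge1}\operatorname{Tr}(P_k(x)Q_k)\qquad\text{on }\mathcal F.$$

Treat the constant term as one more block, with $Q_0=1$. There are then $M+n_0$ terms, where $n_0=2\dim\mathcal P_{d,m}+1$.

By (3) and Lemma 2, each $q_\omega$ has a feasible triple with $|\eta|\le2\epsilon$. These triples and the matrices $P_k(x)$ can be selected semialgebraically, hence as Borel functions. The nonnegative terms $F_k(x,\omega)=\operatorname{Tr}(P_k(x)Q_k(\omega))$ satisfy

$$\kappa\big(p_\omega(x)-\tau^{16}\big)\le\sum_kF_k(x,\omega)\le\kappa\big(p_\omega(x)+3\tau^{16}\big). \tag{8}$$

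We next bound the traces. Fix $k$. Then $F_k(x,\omega)=\sum\langle u,w\rangle^2$, summed over the columns $u$ of $P_k(x)^{1/2}$ and $w$ of $Q_k(\omega)^{1/2}$. Regard each $\langle u,\cdot\rangle$ as a function on the set of all columns $w$, for all $\omega$. These functions are uniformly bounded by (8), and they span a space of dimension at most $b$.

Choose among them a basis whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, each of the functions has coordinates of size at most 2 in this basis. Replace $u$ by these coordinates and $w$ by the values of the basis functions at $w$. This preserves $F_k$ and bounds both traces by constants. Extend $P_k$ by zero to the whole plane.

For $\omega\in\Omega$ and $|T|\le1$, both curves stay in $[-2,2]\times[-4,4]$. Multiply all $P_k$ and $Q_k$ by a small constant. By (6) and (8), the traces are then at most one, the upper bounds in (7) hold for every $k$ and $\omega$, and

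$$\sum_kF_k(\omega\cdot\gamma_1(\tau),\omega)\ge\kappa_1\tau^{14}$$

for a constant $\kappa_1>0$. If $M+n_0\le\kappa_1/\tau$, then for each $\omega$ some term is at least $\tau^{15}$. □

## IV. Analysis of Semidefinite Formulations

### A. Regularity

We first study exact orthogonality between two measurable matrix fields. The strategy is to gain smoothness by repeated integration, as in the regularity theory of functional equations [23]. The obstacle is that kernel projections jump where the rank changes. The following lemma handles this.

**Lemma 4.** *Let $\Gamma$ be an $\mathbb S^b_+$-valued function on a box, with entries in $\mathbb A_n$. There is a nonnegative $z\in\mathbb A_n$ such that $z\Pi_\Gamma$ has entries in $\mathbb A_n$, and $zf\ne0$ for every nonzero $f\in\mathbb A_n$.*

*Proof.* Let $e_k(\Gamma)$ be the $k$-th elementary symmetric function of the eigenvalues, and put

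$$A_k=\sum_{l=0}^k(-1)^le_{k-l}(\Gamma)\,\Gamma^l,\qquad 0\le k\le b.$$

Both are polynomials in the entries of $\Gamma$. On an eigenvector of $\Gamma$, the matrix $A_k$ acts as $e_k$ of the other $b-1$ eigenvalues. Hence $A_k=e_k(\Gamma)\Pi_\Gamma$ wherever $\operatorname{rank}\Gamma\le k$.

Let $I_k$ be the closed ideal of functions in $\mathbb A_n$ that vanish almost everywhere on $\{\operatorname{rank}\Gamma>k\}$. Choose countably many $f_l\in I_k$ such that $\bigcup_l\{f_l\ne0\}$ has maximal measure. Let $\rho_k=\sum_lc_lf_l^2$, with $c_l>0$ small enough for convergence in $\mathbb A_n$. Then $\rho_k\in I_k$, and every member of $I_k$ vanishes almost everywhere on $\{\rho_k=0\}$.

Set $z=\sum_k\rho_ke_k(\Gamma)$. Then $z\ge0$, and $z\Pi_\Gamma=\sum_k\rho_kA_k$ has entries in $\mathbb A_n$.

Given $f\ne0$, let $k$ be the essential maximum of the rank on $\{f\ne0\}$. Then $f\in I_k$. The set $\{f\ne0,\ \operatorname{rank}\Gamma=k\}$ has positive measure, and $\rho_ke_k(\Gamma)>0$ almost everywhere on it. Thus $zf\neq0$. □

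Fix $j\in\{0,1\}$. Let $\beta(\omega,T)$ be a smooth real $b\times b$ matrix function with compact support in

$$\mathcal U=\{(\omega,T):\ \omega\in\Omega_0,\ |T|<1,\ \omega\cdot\gamma_j(T)\in X_0\}.$$

For a matrix field $C$ on $X_0$, define

$$\mathcal T_\beta C(\omega)=\int\beta(\omega,T)\,C(\omega\cdot\gamma_j(T))\,\beta(\omega,T)^{\mathsf T}\,dT.$$

Matrix fields are paired by $\langle A,A'\rangle=\int\operatorname{Tr}(AA')$. Both $\mathcal T_\beta$ and its adjoint preserve positive semidefiniteness.

**Lemma 5.** *Suppose that $\beta\not\equiv0$. Let $C_0:X_0\to\mathbb S^b_+$ and $D_0:\Omega_0\to\mathbb S^b_+$ be bounded and measurable, with $\langle\mathcal T_\beta C_0,D_0\rangle=0$. For every $k$, at least one of the following holds.*

*i) There is $v\in C^k(X_0;\mathbb R^b)$ such that $\{v\ne0,\ C_0v=0\}$ has positive measure.*

*ii) There is $v\in C^k(\Omega_0;\mathbb R^b)$ such that $\{v\ne0,\ D_0v=0\}$ has positive measure.*

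*Proof.* Write $\mathcal T=\mathcal T_\beta$. Define successively

$$D_n=z_n'\,\Pi_{\mathcal TC_{n-1}},\qquad C_n=z_n\,\Pi_{\mathcal T^*D_n},$$

where $z_n',z_n\in\mathbb A_n$ come from Lemma 4. This is legitimate by induction. If $C_{n-1}$ has entries in $\mathbb A_{n-1}$, then Lemmas 1 and 4 place the entries of $\mathcal TC_{n-1}$, $D_n$, $\mathcal T^*D_n$ and $C_n$ in $\mathbb A_n$.

By construction, $\langle\mathcal TC_{n-1},D_n\rangle=\langle\mathcal TC_n,D_n\rangle=0$. Positive semidefinite fields with zero pairing have orthogonal ranges almost everywhere. Therefore, up to null sets,

$$\operatorname{ran}D_{n-1}\subseteq\ker\mathcal TC_{n-1}=\operatorname{ran}D_n\quad\text{on }\{z_n'\ne0\},$$

$$\operatorname{ran}C_{n-1}\subseteq\ker\mathcal T^*D_n=\operatorname{ran}C_n\quad\text{on }\{z_n\ne0\}.$$

Choose $n$ with $\mathbb A_n\subset C^k$ on both boxes. Put $S=\{z_1\cdots z_n\ne0\}$ and $S'=\{z'_1\cdots z'_n\ne0\}$. If $f\in\mathbb A_n$ is nonzero, then $fz_n$ is a nonzero member of $\mathbb A_{n-1}$. Continuing in this way gives $fz_n\cdots z_1\ne0$. So $f$ is nonzero on a subset of $S$ of positive measure. The same holds for $S'$.

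If $\mathcal T^*D_n\not\equiv0$, let $v$ be a column of it that is not identically zero. On $S$ we have $\operatorname{ran}C_0\subseteq\ker\mathcal T^*D_n$, so $C_0v=0$ there. This gives i).

If $\mathcal T^*D_n\equiv0$, pairing it with the identity gives $D_n(\omega)\beta(\omega,T)=0$ everywhere, by continuity. Choose $T$ and a column $v$ of $\beta(\cdot,T)$ that is not identically zero. On $S'$ we have $\operatorname{ran}D_0\subseteq\operatorname{ran}D_n$, so $D_0v=0$ there. This gives ii). □

### B. Accuracy of a Single Block

The next theorem says that one block serves only a polynomially small fraction of the objectives.

**Theorem 6.** *For every $b$ there are $c_0,\tau_0>0$ such that, for $\tau<\tau_0$, every $(b,\tau)$-served set has measure at most $\tau^{c_0}$.*

We will magnify a tile and rescale $P$ and $Q$ so as to nearly maximize a score. The score combines a determinant-to-trace ratio, in the spirit of Forster's normalization [24], with the principle that a fairly dense set looks uniform after suitable magnification (cf. [25]). The tangency forces an exact orthogonality in the limit. Lemma 5 then produces a better score.

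*Proof.* Suppose the theorem fails for some $b$. Then there is a sequence of examples with $\lambda\to0$ and $|\mathcal G|>\tau^{\lambda/2}$, in which $\tau$ is as small as we wish in terms of $\lambda$. We suppress the sequence index, discard finitely many terms when needed, and pass to subsequences freely.

*Step 1: Normalization.* Add $\tau^{20}I$ to $P$ and $Q$. This increases $F$ by at most $\tau^{16}$. Split $\mathcal G$ into $\mathcal O(\log^2(1/\tau))$ classes according to the dyadic sizes of $\operatorname{Tr}P(\omega\cdot\gamma_1(\tau))$ and $\operatorname{Tr}Q(\omega)$. Keep the largest class, and multiply $P$ and $Q$ by suitable scalars that are at least one.

We may thus assume that $|\mathcal G|\ge\tau^\lambda$, that $P,Q\succeq\tau^{20}I$, and that both of these traces lie in $[1,2]$ for $\omega\in\mathcal G$. For some $\theta\ge1$, condition (7) becomes

$$F(\omega\cdot\gamma_j(T),\omega)\le2\theta\tau^{16-4j},\qquad F(\omega\cdot\gamma_1(\tau),\omega)\ge\theta\tau^{15}. \tag{9}$$

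*Step 2: Frames and their scores.* Let $\mathbb W\subset\mathbb C^3$ and $\mathbb X\subset\mathbb C^2$ be the open polydiscs about the origin of radii 2 and 10. Each $\psi_e$ maps each polydisc into a compact subset of itself. Also, $\omega\cdot\gamma_j(T)\in\mathbb X$ for $\omega\in\mathbb W$ and complex $|T|<2$.

A *frame* $(\varphi,H,J)$ consists of a chart $\varphi$ and holomorphic maps $H:\mathbb X\to\mathbb C^{b\times b}$ and $J:\mathbb W\to\mathbb C^{b\times b}$. We require the scale $s=2^{-\operatorname{level}(\varphi)}$ to be at least $\tau$. We also require $H$ and $J$ to have norm at most one and to be real at real points. Put $h=\tau/s$, $x(\omega)=\omega\cdot\gamma_1(h)$, and

$$C=H^{-1}(P\circ\varphi)H^{-\mathsf T},\qquad D=J^{-1}(Q\circ\varphi)J^{-\mathsf T},$$

$$B_j(\omega,T)=J(\omega)^{\mathsf T}H(\omega\cdot\gamma_j(T)),\qquad\mu_j=\sup_{\omega\in\mathbb W,\ |T|<2}\|B_j(\omega,T)\|\le1.$$

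At real points where the inverses exist, (5) gives

$$F\big(\varphi\omega\cdot\gamma_j(sT),\varphi\omega\big)=\operatorname{Tr}\big(D(\omega)\,B_j\,C(\omega\cdot\gamma_j(T))\,B_j^{\mathsf T}\big). \tag{10}$$

Call $\omega\in\Omega$ *active* if $\varphi\omega\in\mathcal G$ and both $H(x(\omega))$ and $J(\omega)$ are invertible. Since $\|H\|,\|J\|\le1$, an active $\omega$ satisfies

$$\operatorname{Tr}C(x(\omega))\ge1,\qquad\operatorname{Tr}D(\omega)\ge1. \tag{11}$$

Let $K=20(40b+22)$. Define

$$w(\omega)=\frac{\det C(x(\omega))\,\det D(\omega)}{\big(\operatorname{Tr}C(x(\omega))\,\operatorname{Tr}D(\omega)\big)^K}$$

for active $\omega$, and $w(\omega)=0$ otherwise. By (11), $w\le(\operatorname{Tr}C\operatorname{Tr}D)^{-K/2}\le1$ at active points. The *score* of the frame is

$$\Xi=\frac{s^K\,\|w\|_\lambda}{(\tau^{10}+\mu_0)(\tau^{10}+\mu_1)},\qquad\|w\|_\lambda=\Big(\int_\Omega w^\lambda\Big)^{1/\lambda}.$$

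All scores are at most $\tau^{-20}$. The frame $(\mathrm{id},I,I)$ has score at least $4^{-K-1}\tau^{40b+1}$.

Fix a frame whose score is at least half the supremum. It satisfies $s^K\|w\|_\lambda\ge\tau^{40b+22}=\tau^{K/20}$. Consequently,

$$s\ge\tau^{1/20},\qquad h\le\tau^{19/20},\qquad\|w\|_\lambda\ge\tau^{K/20}. \tag{12}$$

*Step 3: The tangency forces cancellation.* By (12), some active $\omega$ has $\operatorname{Tr}C(x(\omega))\operatorname{Tr}D(\omega)\le\tau^{-1/10}$. For this $\omega$, (9) and (10) give $\|B_1(\omega,h)\|^2\ge\theta\tau^{15.1}$.

The curves $\gamma_0$ and $\gamma_1$ have the same value and derivative at zero. Hence so do $B_0(\omega,\cdot)$ and $B_1(\omega,\cdot)$. Cauchy's estimates yield $\|B_1(\omega,h)\|\le2\mu_0+h^2\mu_1$. Thus

$$\theta\tau^{15.1}\le8\mu_0^2+2\tau^{3.8}\mu_1^2.$$

It follows that, for some $j\in\{0,1\}$,

$$2\theta\tau^{16-4j}\le\tau^{1/2}\mu_j^2. \tag{13}$$

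In particular, $\mu_j\ge\tau^8$. We fix this $j$ along a subsequence.

*Step 4: Uniformity.* Let $\nu$ be the probability measure on $\Omega$ with density proportional to $w^\lambda$. Let $\psi$ be a chart of level $g$ with $2^{-g}s\ge\tau$. Then $(\varphi\psi,H\circ\psi,J\circ\psi)$ is a frame. Its weight is $w\circ\psi$, and its matrices $B_0,B_1$ are the old ones evaluated at $(\psi\omega,2^{-g}T)$. So neither $\mu_0$ nor $\mu_1$ increases.

Its score is at most twice ours, and $\|w\circ\psi\|_\lambda^\lambda=16^g\nu(\psi\Omega)\|w\|_\lambda^\lambda$. Therefore

$$\nu(\psi\Omega)\le16^{-g}\,2^{\lambda(1+Kg)}. \tag{14}$$

This also holds when $2^{-g}s<\tau$, because (12) then bounds the density of $\nu$ by $\tau^{-\lambda K/20}\le2^{\lambda Kg}$.

Sum (14) over the other tiles of the same level. For fixed $g$, this gives $16^g\nu(\psi\Omega)\ge1-\mathcal O_g(\lambda)$. Hence

$$\nu(\psi\Omega)\to|\psi\Omega|,\qquad\|w\circ\psi\|_\lambda\ge\alpha_g\|w\|_\lambda, \tag{15}$$

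where $\alpha_g>0$ does not depend on the sequence index.

Now fix a chart $\psi$ of level one, and let $\mu_j'$ belong to the restricted frame. Comparing scores and using (15), we get

$$\tau^{10}+\mu_j'\ge2^{-K-1}\alpha_1\mu_j.$$

Since $\mu_j\ge\tau^8$, the ratio $\mu_j'/\mu_j$ is bounded below. But $\mu_j'$ is the supremum of $\|B_j\|$ over a fixed relatively compact set. By Montel's theorem, $B_j/\mu_j$ converges locally uniformly, with all derivatives, to a holomorphic function $B\not\equiv0$.

Fix a real nonzero $\chi\in C_c^\infty(\mathcal U)$ and put $\beta=\chi B$. A nonzero holomorphic function on a polydisc cannot vanish on an open set of real points, so $\beta\not\equiv0$.

*Step 5: Passage to the limit.* Put $\hat C=C/\operatorname{Tr}C$ and $\hat D=D/\operatorname{Tr}D$. Consider the matrix measures

$$\hat C(x(\omega))\,\nu(d\omega)\qquad\text{and}\qquad\hat D(\omega)\,\nu(d\omega).$$

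By a diagonal argument, their masses converge on every tile. By (15), the limits have densities $C^\sharp,D_0:\Omega\to\mathbb S^b_+$ of trace one. Since tile diameters tend to zero, the integrals of any continuous function over any tile converge as well.

Let $\tilde D$ be the density of the second measure. Let $\tilde C$ be the density of the image of the first under $\omega\mapsto x(\omega)$. It is a scalar function times $\hat C$. Since $x(\omega)\to(t,y)$ uniformly, we have weak convergence

$$\tilde D\to D_0,\qquad\tilde C\to C_0:=\int C^\sharp\,da,$$

where all densities are extended by zero.

We upgrade this convergence using (14). Cover a set by the tiles of diameter $\mathcal O(r)$ that meet it. A ball of radius $r$ then has $\nu$-mass $\mathcal O(r^{3-\lambda K})$. The preimage under $x(\cdot)$ of a disc of radius $r$ lies within $\mathcal O(r)$ of a bounded segment, so it has mass $\mathcal O(r^{2-\lambda K})$. Eventually $\lambda K<1/8$. By (S2), both convergences hold strongly in $W^{-1/4}$.

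Lemma 1 with $\rho=-1/4$ now gives

$$\langle\mathcal T_{\chi B_j/\mu_j}\tilde C,\tilde D\rangle\to\langle\mathcal T_\beta C_0,D_0\rangle.$$

The field $\tilde D$ is carried by active parameters. The field $\tilde C$ is carried by points where $H$ is invertible and $\operatorname{Tr}C\ge1$. So (9), (10), (11) and (13) bound the left side by

$$\tau^{1/2}\iint\chi^2\,\operatorname{Tr}\tilde C(\omega\cdot\gamma_j(T))\,\operatorname{Tr}\tilde D(\omega)\,dT\,d\omega.$$

The integral is bounded, again by Lemma 1. We conclude that $\langle\mathcal T_\beta C_0,D_0\rangle=0$.

*Step 6: A better frame.* Apply Lemma 5 with $k=K+2$.

- In case i), put $G(\omega)=\hat C(x(\omega))$ and $G^\sharp=C^\sharp$. Regard $v$ also as a function of $\omega$ that does not depend on $a$. By positive semidefiniteness, $C_0v=0$ implies $C^\sharp v=0$ for almost every $a$.
- In case ii), put $G=\hat D$ and $G^\sharp=D_0$.

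In both cases, $\mathcal Z=\{\omega\in\Omega_0:v\ne0,\ G^\sharp v=0\}$ has positive measure. By martingale convergence, there is a tile $\Delta=\psi_0\Omega\subset\Omega_0$, of some level $g_0$, with $|\Delta\setminus\mathcal Z|\le|\Delta|/(4K)$ and $v\ne0$ near $\Delta$. Normalize $v$ to unit length near $\Delta$.

Fix a large $g>g_0$ and put $\zeta=2^{-(K+1)g}$. Call an active $\omega\in\Delta$ *bad* if $v^{\mathsf T}Gv>\zeta^2$. For continuous $f:\Delta\to[0,1]$,

$$\nu(\text{bad})\le\int_\Delta(1-f)\,d\nu+\zeta^{-2}\int_\Delta f\,v^{\mathsf T}Gv\,d\nu.$$

Pass to the limit along the sequence, and then let $f$ tend in $L^1$ to the indicator of $\mathcal Z$. The right side tends to $|\Delta\setminus\mathcal Z|$. Hence, eventually,

$$\nu(\text{bad})\le\nu(\Delta)/(2K). \tag{16}$$

For each subtile $\psi\Omega$ of $\Delta$ of level $g$, let $u$ be the Taylor polynomial of degree $K+1$ of $v\circ\psi$ at the origin. It has two variables in case i) and three in case ii). The linear part of $\psi$ is $\mathcal O(2^{-g})$. So $u=u(0)+\mathcal O(2^{-g})$ on the corresponding polydisc, and $u=v\circ\psi+\mathcal O(2^{-g}\zeta)$ at its real points. Define

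$$E=\tfrac12\big[(u^{\mathsf T}u)I-(1-\zeta)uu^{\mathsf T}\big].$$

For large $g$, we have $\|E\|\le1$ on the polydisc. At real points, $1/2\le|u|^2\le2$. There $E$ has eigenvalue $\zeta|u|^2/2$ in the direction $\hat u=u/|u|$, and eigenvalue $|u|^2/2$ on its orthogonal complement.

Restrict our frame by $\psi$ as in Step 4, which (12) eventually permits. Then multiply $H\circ\psi$ in case i), or $J\circ\psi$ in case ii), on the right by $E$. The result is a frame, and neither $\mu_0$ nor $\mu_1$ has increased.

The affected matrix $C$ or $D$ is multiplied on both sides by $E^{-1}$. Its determinant grows by a factor of at least $\zeta^{-2}$. Its trace grows by a factor of at most

$$16\big(1+\zeta^{-2}\,\hat u^{\mathsf T}G\hat u\big)\le32\zeta^{-2}.$$

For large $g$, and far enough along the sequence, $\hat u$ is within $\zeta$ of $v$ at corresponding points. In case i) this uses $h\to0$. So $\hat u^{\mathsf T}G\hat u\le4\zeta^2$ at active points that are not bad, and there the trace grows by a factor of at most 80.

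Thus the weight is multiplied by at least $80^{-K}\zeta^{-2}$ at active points that are not bad, and by at least $80^{-K}\zeta^{2K-2}$ at bad points. By (16), the geometric mean of this multiplier under $\nu(\cdot\mid\Delta)$ is at least $80^{-K}\zeta^{-1}$.

Average $\int w_{\rm new}^\lambda$ over the subtiles and apply Jensen's inequality. Together with (15), this shows that one of the new frames has

$$\|w_{\rm new}\|_\lambda\ge80^{-K}\zeta^{-1}\|w\circ\psi_0\|_\lambda\ge80^{-K}\zeta^{-1}\alpha_{g_0}\|w\|_\lambda.$$

Its scale is $2^{-g}s$, so

$$\Xi_{\rm new}/\Xi\ \ge\ 2^{-Kg}\,80^{-K}\zeta^{-1}\alpha_{g_0}\ =\ 2^g\,80^{-K}\alpha_{g_0}.$$

The tile $\Delta$ was chosen before $g$. We can therefore fix $g$ so that this ratio exceeds 2, and then go far enough along the sequence. This contradicts the choice of the frame in Step 2. □

### C. Complexity

We can now prove the main result. Table I summarizes it.

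**Theorem 7.** *For every $b\ge1$ there is $c=c(b)>0$ with the following property. If $d\ge2$ and $m\ge6$, or $d\ge3$ and $m\ge4$, then*

$$\epsilon^{-c}\ \le\ M_b(\epsilon)\ \le\ C_{d,m}\,\epsilon^{-d/2}$$

*for all $0<\epsilon<\epsilon_0(b,d,m)$. In all remaining cases with even $m\ge2$, one block of order $\binom{d+m/2}{d}$ satisfies (3) with $\epsilon=0$.*

*Proof.* Take an ε-accurate $(M,b)$-formulation, and define $\tau$ by $\epsilon=\kappa\tau^{16}$. Either $M+n_0>\kappa_1/\tau$, or Lemma 3 covers $\Omega$ by $M+n_0$ served sets. Since $|\Omega|=1$, Theorem 6 gives

$$M+n_0\ge\min\{\kappa_1\tau^{-1},\ \tau^{-c_0}\}$$

for small ε. The lower bound follows with $c=\min\{1,c_0\}/17$.

For the upper bound, take a uniform grid in $X$ of spacing $r$ that includes the boundary. Impose $\eta\le p(x)$ at each grid point. A minimizer of $p$ lies in the relative interior of a face of $X$, and the gradient along that face vanishes there. The nearest grid point in that face therefore has value within $\mathcal O(r^2)$ of the minimum. Take $r$ to be a small multiple of $\sqrt\epsilon$.

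The remaining cases are Hilbert's. There, requiring $p-\eta$ to be a sum of squares takes one Gram matrix of the stated order, and gives $\operatorname{val}(p)=\inf_{\mathbb R^d}p$. □

**TABLE I. Number of blocks of bounded order**

| Variables | Degree | Problem | Blocks |
|---|---|---|---|
| $d=1$ | any fixed $m$ | on $X$ | 2, exact [4] |
| any fixed $d$ | $m=2$ | unconstrained | 1, exact |
| $d=2$ | $m=4$ | unconstrained | 1, exact |
| $d=2$ | $m\ge6$ | either | at least $\epsilon^{-c(b)}$ |
| $d\ge3$ | $m\ge4$ | either | at least $\epsilon^{-c(b)}$ |

**Remark 1.** *Let the local objectives in (1) be bivariate sextics with bounded coefficients. Each proxy then consists of 28 numbers. For fixed network parameters, push-sum averages them in $\mathcal O(\log(1/\epsilon))$ rounds [1], [4]. By Theorem 7, a last stage of the form (2) with bounded block order has size exponential in this number of rounds.*

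**Remark 2.** *The proof uses compactness in $\mathbb S^b$ and gives no explicit value of $c(b)$. It shows that, under (4), formulations of size $\epsilon^{-o(1)}$ would need block orders tending to infinity. We have not been able to decide whether such formulations exist for bivariate sextics.*

**Remark 3.** *Theorem 7 bounds the size of formulations, not the running time of algorithms. It does not apply to methods whose constraint matrices depend on the proxy, or to methods that compute its stationary points, as in [3].*

## V. Conclusion

We have shown that the compact fixed SDP used for univariate proxies has no counterpart with blocks of bounded order for bivariate sextics or trivariate quartics, even approximately. Outside Hilbert's cases, the number of such blocks must grow as a power of $1/\epsilon$ in every even degree. A multivariate proxy algorithm with polylogarithmic dependence on $1/\epsilon$ must therefore use blocks of unbounded order or give up a fixed formulation. Two questions remain: making $c(b)$ effective, and treating unbounded block order in two variables.
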